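\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{dfn}{Definition}
\newtheorem{lma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Pde}{\Pi^{\mathrm{de}}}
\newcommand{\step}[1]{\begin{center}\emph{#1}\end{center}}

\begin{document}

\title{The agency cost of acquiring information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A principal pays an agent with limited liability to acquire information that she cannot observe. Both are risk-neutral, output is nonnegative, and the decision and state are verifiable. We determine how much of the first-best surplus $W$ she can lose. We show that: 1) if the cost of information is convex with Hessian at most $\kappa$ times the Fisher information matrix, then state-indexed debt and equity earn her at least $W-\kappa-\kappa\log(1+W/\kappa)$, whatever the agent's capacity and the numbers of states and decisions, 2) the exact worst case over these costs is the same for debt and equity as for arbitrary contracts, 3) if the cost is mutual information, she can always earn $W/e$, and the worst Pareto frontier is that of a monopolist facing logit demand, and 4) with mutual information, no capacity constraint, and $n$ independent copies of a problem whose first-best experiment is unique and informative, her least loss is $\log n$ plus an explicit constant plus $o(1)$. In the last setting the best monotone contract without a state index loses $(1+o(1))\sqrt{Vn\log n}$, provided the variance $V$ of first-best surplus across states is positive.
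\end{abstract}

\section{Introduction}

Unable to fine an expert for being wrong, a principal must reward him for being right. Unable to watch him work, she also rewards him for being lucky. She therefore leaves him a rent, and to keep the rent down she settles for the wrong information.

Think of a fund that employs an analyst to take positions in many assets. The analyst may study the assets in any combination and correlate his mistakes as he likes, so his opportunities to exploit a contract multiply with the size of the portfolio. How much does this cost the fund, and how elaborate a contract is needed to contain the cost?

This paper shows that, for a large class of information costs, the loss is at most logarithmic in the surplus and that debt and equity are enough. We work in the model of \citet{CR}, with risk-neutral parties, nonnegative output, a verifiable decision and state, liability limits on both sides, and a limit on the agent's capacity. Suppose the cost of information is convex and its Hessian is at most $\kappa$ times the Fisher information matrix. Mutual information satisfies this with $\kappa=1$. If first-best surplus is $W$, then a contract paying the agent a share of output in excess of a state-dependent face value earns the principal at least
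\[
W-\kappa-\kappa\log(1+W/\kappa).
\]
The numbers of states and decisions do not appear, nor do the prior, the capacity, or the amount spent on information. We find the exact worst case over this class of costs, and allowing arbitrary contracts does not improve it.

When the cost is mutual information we find the entire worst-case Pareto frontier. One consequence is that the principal can always keep the fraction $1/e$ of the surplus, however small the stakes.

For an illustration, take the investment problem of \citet{CR}, with mutual information as the cost and no capacity constraint. The bad state has probability $2/3$ and output is as follows.
\begin{center}
\begin{tabular}{r|cc}
$y(d,\theta)$ & bad & good\\ \hline
risky & 0 & 10\\
safe & 5 & 5
\end{tabular}
\end{center}
Let one analyst handle $n$ independent assets of this kind. First-best surplus is about $6.04\,n$. The best contract loses $1+\log(nL)+o(1)$, where $L\approx1.59$, and so does debt whose face value is indexed to the number of good states. Now forbid the index. Let pay depend in any way on the portfolio and on total output, so long as neither party's payoff falls with output. The least loss becomes $(1+o(1))\sqrt{Vn\log n}$, where $V\approx4.12$. At $n=10{,}000$ the two leading expressions are about $11$ and $616$.

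We prove these formulas for every problem with a unique and informative first-best experiment, the second when $V>0$. The constant $L$ is the lautum information of that experiment, and $V$ is the variance of first-best surplus across states.

\paragraph{Related literature}

The study of delegated expertise goes back to \citet{DS}. The closest paper is \citet{CR}. From first-order conditions they write a Pareto optimal contract as a fraction of output less a state-dependent transfer and a distortion built from the Hessian of the cost. Under mutual information they interpret the result as debt and equity. The idea that capacity sets the agent's share is theirs (see also \citealp{Clark}). They do not bound the principal's loss or ask what each part of the contract is worth.

\citet{WZ}, \citet{STV} and \citet{Xia} find the cheapest contract that induces a given experiment, the last when the state is imperfectly verifiable. \citet{LW} study optimal pay for a delegated investment decision. Our question is how the optimized profit compares with the first best, uniformly over problems.

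\citet{Hebert} lets an agent choose any distribution of output. Debt is optimal when the cost is relative entropy from a fixed distribution (see also \citealp{MW}), and is approximately optimal for other divergences when the moral hazard problem is small. Our main bound takes no limit and requires only an inequality on the Hessian. It also covers an agent who cannot affect the distribution of the state and whose cost links his choices in different states.

\citet{BBCS} and \citet{DRT} give worst-case bounds for moral hazard with limited liability. These deteriorate as the number of actions grows, whereas our agent has a continuum of actions. \citet{Diamond}, \citet{Laux} and \citet{Chassang} show that pooling many tasks or periods relaxes limited liability, and \citet{STT} quantify the gain from bundling tasks with binary effort. We obtain sharp rates, with their constants, for an agent who may choose any joint experiment.

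\section{Model}

There are finite sets of \emph{decisions} $D$ and \emph{states} $\Theta$, a prior $\pi$ with full support, and an \emph{output function} $y:D\times\Theta\to[0,\infty)$. The principal offers a \emph{contract} $b:D\times\Theta\to\mathbb R$ that satisfies the \emph{liability limits} $0\le b\le y$. The agent then privately chooses an \emph{experiment}. We label signals by the decisions they lead to, so an experiment $p$ is a family of distributions $p(\cdot|\theta)\in\Delta(D)$. We write $p(d)$ for the probability of $d$, $p(\cdot|d)$ for the posterior, and $E_p[f]=\sum_{d,\theta}\pi(\theta)p(d|\theta)f(d,\theta)$. Logarithms are natural, $\KL$ is relative entropy, and $z^+=\max\{z,0\}$.

The \emph{cost function} $c$ is continuous, convex and nonnegative, and some experiment $p^0$ costs nothing. The agent has \emph{capacity} $k\in(0,\infty]$. His utility is $E_p[b]-c(p)$ and the principal's \emph{profit} is $E_p[y-b]$. A profile $(b,p)$ is \emph{feasible} if $b$ satisfies the liability limits and $p$ maximizes the agent's utility subject to $c(p)\le k$. It is \emph{Pareto optimal} if, in addition, no feasible profile is better for one party and as good for the other.

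\emph{Welfare} is $w(p)=E_p[y]-c(p)$, and \emph{first-best surplus} is $W=\max\{w(p):c(p)\le k\}$. In a feasible profile each party's payoff lies in $[0,W]$. Let $\Pi$ be the supremum of profit over feasible profiles. The \emph{agency cost} is $W-\Pi$.

A \emph{debt-equity contract} has the form
\[
b(d,\theta)=\alpha\,\bigl(y(d,\theta)-F(\theta)\bigr)^+,\qquad \alpha\in(0,1],\quad F\ge0 .
\]
The principal holds debt with face value $F(\theta)$ and the fraction $1-\alpha$ of the equity. Let $\Pde\le\Pi$ be the supremum of profit over feasible profiles with such contracts.

\paragraph{Curvature of the cost function}

Let $\mathcal H(p)=-\sum_{d,\theta}\pi(\theta)p(d|\theta)\log p(d|\theta)$.

\begin{dfn}
The cost function has \emph{curvature at most} $\kappa>0$ if $c+\kappa\mathcal H$ is concave on the set of experiments.
\end{dfn}

For a smooth cost this says that, along the set of experiments, $\nabla^2c(p)$ is at most $\kappa$ times the Fisher information matrix $\operatorname{diag}(\pi(\theta)/p(d|\theta))$. Here are some examples.
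\begin{itemize}
\item Mutual information $I(p)=\sum_dp(d)\KL(p(\cdot|d)\|\pi)$ has curvature at most $1$, since $I+\mathcal H$ is the entropy of the decision.
\item A posterior separable cost $\sum_dp(d)H(p(\cdot|d))$ has curvature at most $\kappa$ if $\kappa\KL(\cdot\|\pi)-H$ is convex, since $\kappa I-c$ is then convex.
\item Consider a neighborhood-based cost $\sum_jc_j\pi(\Theta_j)I_j(p)$ of \citet{HW}, where $I_j$ is mutual information conditional on $\theta\in\Theta_j$. The argument for $I$ shows that its curvature is at most $\max_\theta\sum_{j:\theta\in\Theta_j}c_j$.
\item Any cost that is twice continuously differentiable up to the boundary has finite curvature.
\end{itemize}

\section{Results}

\paragraph{Summary of results}

Proposition~\ref{main} bounds the agency cost for every cost of finite curvature. It rests on two facts. An agent who goes unpaid with probability $\epsilon$ in every state earns a rent of at most $\kappa\log(1/\epsilon)$. And face values can be chosen so that this happens at a sacrifice of only the fraction $\epsilon$ of surplus. Taking $\epsilon$ near $\kappa/W$ gives a logarithmic loss.

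Proposition~\ref{shannon} improves the bound under mutual information, and Proposition~\ref{sharp} shows that both profit guarantees are exact. Propositions~\ref{indexed} and~\ref{unindexed} treat many independent decisions, with and without a state index.

\paragraph{Default and rent}

An agent who earns a large rent has a strong reason to avoid outcomes that pay nothing. If his marginal cost cannot rise too quickly, he makes them exponentially rare.

\begin{lma}\label{rent}
Suppose $c$ has curvature at most $\kappa$ and $p$ maximizes $E_p[b]-c(p)$ over all experiments. If $p(\{d:b(d,\theta)=0\}\,|\,\theta)\ge\epsilon>0$ in every state, then $E_p[b]-c(p)\le\kappa\log(1/\epsilon)$.
\end{lma}

\begin{proof}
Let $p'(\cdot|\theta)$ be $p(\cdot|\theta)$ conditioned on $b=0$. Since $p'\le p/\epsilon$, the point $p_s=p+s(p'-p)$ is an experiment for $s\in[-\epsilon,1]$. Put
\[
K(s)=\sum_\theta\pi(\theta)\KL\bigl(p_s(\cdot|\theta)\|p(\cdot|\theta)\bigr),\qquad
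\phi(s)=E_{p_s}[b]-c(p_s)+\kappa K(s).
\]
The function $K(s)+\mathcal H(p_s)$ is affine, so $\phi$ is convex. Optimality of $p$ gives $\phi(-s)\le\phi(0)+\kappa K(-s)=\phi(0)+O(s^2)$. For small $s>0$, convexity then gives $\phi(1)-\phi(0)\ge(\phi(0)-\phi(-s))/s\ge-O(s)$. Hence
\[
E_p[b]-c(p)=\phi(0)\le\phi(1)=-c(p')+\kappa K(1)\le\kappa\log(1/\epsilon).\qedhere
\]
\end{proof}

Rent can always be raised without harming welfare.

\begin{lma}\label{topup}
If a feasible profile $(b,p)$ gives the agent at most $r\le W$, then some feasible profile gives him exactly $r$ and has welfare at least $w(p)$.
\end{lma}

\begin{proof}
Suppose he gets less than $r$. His maximal utility under $(1-\lambda)b+\lambda y$ is continuous in $\lambda$ and equals $W$ at $\lambda=1$, so it equals $r$ for some $\lambda\in(0,1]$. There he chooses $p'$ to maximize $(1-\lambda)(E_{p'}[b]-c(p'))+\lambda w(p')$. Since $p$ maximizes the first term, $w(p')\ge w(p)$.
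\end{proof}

\paragraph{The guarantee of debt and equity}

Define $g_\kappa(0)=0$ and, for $z>0$,
\[
g_\kappa(z)=\kappa\log(1+z/\kappa)+z\log(1+\kappa/z).
\]

\begin{prop}\label{main}
Suppose $c$ has curvature at most $\kappa$, and let the capacity be arbitrary.
\begin{itemize}
\item[(a)] For each $\epsilon\in(0,1)$ there is a feasible profile with a debt-equity contract in which $F(\theta)$ is an $\epsilon$-quantile of output in state $\theta$, the agent's utility is at most $\kappa\log(1/\epsilon)$, and welfare is at least $(1-\epsilon)W$.
\item[(b)] $W-\Pde\le g_\kappa(\Pde)\le\kappa+\kappa\log(1+W/\kappa)$.
\item[(c)] A Pareto optimal profile that gives the agent $r$ has welfare at least $(1-e^{-r/\kappa})W$.
\end{itemize}
\end{prop}

\begin{proof}
\mbox{}
\step{Step 1: a planner who disregards the worst outcomes}

For $\rho>0$ consider the following concave program in an experiment $p$ and an array $x(d|\theta)$, where $E_x$ is defined by the same formula as $E_p$:
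\begin{equation}\label{planner}
\Psi(\rho)=\max\Bigl\{E_x[y]-c(p):\ 0\le x\le p,\ \ \sum_dx(d|\theta)\le\rho\ \ \forall\theta,\ \ c(p)\le k\Bigr\}.
\end{equation}
The function $\Psi$ is concave, and $\Psi(1)=W$ because $y\ge0$. Fix $\rho=1-\epsilon\in(0,1)$. If $p^*$ is first-best, then $p=\rho p^*+(1-\rho)p^0$ and $x=\rho p^*$ satisfy the constraints, and $c(p)\le\rho c(p^*)$. Hence $\Psi(\rho)\ge\rho W$.

\step{Step 2: the multipliers form a contract}

Let $(p,x)$ solve (\ref{planner}). The last two constraints are strict at $(p^0,0)$, so Theorem~\ref{lagrange} provides multipliers $\pi(\theta)F(\theta)\ge0$ and $\mu\ge0$ for them, with $\mu=0$ if $k=\infty$. The pair $(p,x)$ maximizes
\[
E_x[y-F]-(1+\mu)c(p)\quad\text{subject only to }0\le x\le p .
\]
Thus $x=p$ where $y>F$, $x=0$ where $y<F$, and $p$ is optimal among all experiments against $b=\alpha(y-F)^+$ with $\alpha=1/(1+\mu)$. Since $c(p)\le k$, the profile $(b,p)$ is feasible.

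In each state the event $y>F$ has probability at most $\rho$. If $F(\theta)>0$, complementary slackness gives $\sum_dx(d|\theta)=\rho$, so the event $y\ge F$ has probability at least $\rho$. The same is trivially true if $F(\theta)=0$. Thus $F(\theta)$ is an $\epsilon$-quantile, and Lemma~\ref{rent} bounds the agent's utility. Also $w(p)\ge\Psi(\rho)\ge\rho W$. This proves (a).

\step{Step 3: profit}

Welfare is profit plus the agent's utility, so
\[
\Psi(\rho)\le\Pde-\kappa\log(1-\rho).
\]
Wherever $x>0$ we have $y\ge F$, and so $y-b\ge F$. Therefore
\[
\Pde\ge E_p[y-b]\ge E_x[F]=\rho E_\pi[F].
\]
The multipliers give $\Psi(\rho')\le\Psi(\rho)+(\rho'-\rho)E_\pi[F]$ for all $\rho'>0$. Hence $\Psi'(\rho)\le\Pde/\rho$ for almost every $\rho\in(0,1)$. Integrating from $\rho$ to $1$ gives
\[
W\le\Pde-\kappa\log(1-\rho)-\Pde\log\rho .
\]
Take $\rho=\Pde/(\Pde+\kappa)$, or let $\rho\to0$ if $\Pde=0$. This is the first inequality of (b). The second follows from $z\log(1+\kappa/z)\le\kappa$ and $\Pde\le W$.

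Part (c) is trivial for $r=0$. For $r>0$, apply (a) with $\epsilon=e^{-r/\kappa}$ and then Lemma~\ref{topup}. The resulting profile would improve on any profile that gives the agent $r$ and has lower welfare.
\end{proof}

\section{Agency cost under mutual information}\label{MI}

For small stakes Proposition~\ref{main} guarantees only a vanishing share of the surplus. Mutual information does better. Choose the unit of money so that $c=I$, and for $r,v>0$ define
\[
G(r,v)=(1-e^{-r})\log\frac{e^v-1}{e^r-1},\qquad G(0,v)=0 .
\]
This is the revenue of a monopolist with logit demand who leaves consumers the surplus $r$, when a price of zero would leave them $v$.

\begin{prop}\label{shannon}
Suppose $c=I$ and $W>0$, and let the capacity be arbitrary. For each $r\in(0,W]$ there is a feasible profile that gives the agent $r$ and the principal at least $G(r,W)$. Consequently
\[
W\le\log\bigl(1+\Pi e^{1+\Pi}\bigr)\qquad\text{and}\qquad\Pi\ge W/e .
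\]
\end{prop}

\begin{proof}
\mbox{}
\step{Step 1: the monopolist's problem}

For $\omega,v\ge0$ let $t=t_\omega(v)\ge0$ solve $te^{\omega(1+t)}=e^v-1$, and put
\[
\Phi_\omega(v)=\omega t+(1-\omega)\log(1+t),\qquad s_\omega(v)=1-\frac{1-e^{-\omega(1+t)}}{1+t}.
\]
For $v>0$ we have
\begin{equation}\label{envelope}
\Phi_\omega(v)=\max_{u\ge0}\{G(u,v)+(1-\omega)u\},\quad\text{attained at }u=\log(1+t).
\end{equation}
Indeed, in terms of $\rho=1-e^{-u}$ the objective is
\[
\rho\log(e^v-1)-\rho\log\rho-(1-\rho)\log(1-\rho)+\omega\log(1-\rho),
\]
which is concave and stationary at $\rho=t/(1+t)$. The envelope theorem gives $\Phi_\omega'=s_\omega$. Since $t$ increases with $v$ and $(1-e^{-\omega z})/z$ is nonincreasing in $z$, the function $s_\omega$ is nondecreasing with values in $[e^{-\omega},1]$. So $\Phi_\omega$ is convex on $[0,\infty)$.

\step{Step 2: a contract}

Ignore capacity for now and fix $\alpha\in(0,1]$. Let $q\in\Delta(D)$ maximize $E_\pi[J]$, where $J(\theta)=\log\sum_dq(d)e^{\alpha y(d,\theta)}\ge0$. By Theorem~\ref{logit} the maximum is $W_\alpha=\max_p\{\alpha E_p[y]-I(p)\}$, which is positive because $y$ is not identically zero. As $\omega$ rises from $0$ to $\infty$, $E_\pi[\log(1+t_\omega(J))]$ falls continuously and strictly from $W_\alpha$ to $0$. Let $\omega$ be the least value at which it is at most $r$.

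Write $t(\theta)=t_\omega(J(\theta))$ and $a=e^{\alpha y}-1$, and define
\[
x(d|\theta)=s_\omega(J(\theta))\,q(d)a(d,\theta)e^{-J(\theta)}=q(d)a(d,\theta)\frac{e^{-\omega(1+t(\theta))}}{1+t(\theta)} .
\]
Then $\sum_dx(d|\theta)=t/(1+t)$. Let $\tilde q\in\Delta(D)$ be proportional to $\sum_\theta\pi(\theta)x(\cdot|\theta)$. If $q(d)>0$, Theorem~\ref{logit} gives $E_\pi[a(d,\cdot)e^{-J}]=1-E_\pi[e^{-J}]$, a positive number that does not depend on $d$. Since $e^{-\omega}\le s_\omega\le1$, it follows that $\tilde q$ has the same support as $q$ and that
\begin{equation}\label{marginal}
\tilde q\ge e^{-\omega}q .
\end{equation}
Put $z=(1+t)x/\tilde q$ on this support and $z=0$ off it, and define
\[
b(d,\theta)=\log(1+z(d,\theta)),\qquad p(d|\theta)=x(d|\theta)+\frac{\tilde q(d)}{1+t(\theta)} .
\]
By (\ref{marginal}), $z=ae^{-\omega(1+t)}q/\tilde q\le a$ on the support, so $0\le b\le\alpha y$. The experiment $p$ has marginal $\tilde q$, and $p=\tilde qe^{b-U}$ with $U=\log(1+t)\ge0$. Hence $E_\pi[e^{b(d,\cdot)-U}]$ equals $1$ on the support and is at most $1$ off it. By Theorem~\ref{logit}, $p$ is optimal against $b$ and the agent's utility is $E_\pi[U]=\min\{r,W_\alpha\}$.

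\step{Step 3: its profit}

The log-sum inequality gives $(1+z)\log\frac{1+a}{1+z}\ge z\log\frac az$, where the right side is zero if $z=0$. Therefore
\begin{align*}
E_p[\alpha y-b]&\ge E_x\Bigl[\log\frac az\Bigr]=E_x\Bigl[\omega(1+t)+\log\frac{\tilde q}{q}\Bigr]\\
&=\omega E_\pi[t]+E_\pi\Bigl[\frac t{1+t}\Bigr]\KL(\tilde q\|q)\ \ge\ \omega E_\pi[t].
\end{align*}
If $W_\alpha>r$, then Jensen's inequality and (\ref{envelope}) give
\[
\omega E_\pi[t]+(1-\omega)r=E_\pi[\Phi_\omega(J)]\ge\Phi_\omega(W_\alpha)\ge G(r,W_\alpha)+(1-\omega)r .
\]
Let $\Gamma(v)=v$ for $v\le r$ and $\Gamma(v)=r+G(r,v)$ for $v>r$. Adding the agent's utility, we have in all cases
\begin{equation}\label{gamma}
\alpha E_p[y]-I(p)\ge\Gamma(W_\alpha).
\end{equation}
For $v>r$ the slope of $\Gamma$ is $(1-e^{-r})/(1-e^{-v})$. So $\Gamma$ is increasing and concave, has slope at most $1$, and vanishes at $0$.

\step{Step 4: capacity}

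Choose $\alpha_0\in(0,1)$ with $\alpha_0\max y<k$. The pairs $(\alpha,q)$ of Step 2 with $\alpha\in[\alpha_0,1]$ form a compact set with a nonempty convex section at each $\alpha$, so this set is connected. On it $\omega$, and hence $p$, is continuous. At $\alpha_0$ we have $I(p)\le E_p[b]<k$. So there is a pair at which either $\alpha=1$ and $I(p)\le k$, or $I(p)=k$. Its profile $(b,p)$ is feasible.

Let $\delta=(1/\alpha-1)I(p)$. Every experiment $p'$ satisfies
\[
w(p')=\frac{\alpha E_{p'}[y]-I(p')}{\alpha}+\Bigl(\frac1\alpha-1\Bigr)I(p'),
\]
so $W\le W_\alpha/\alpha+\delta$ in either case. By (\ref{gamma}) and the properties of $\Gamma$,
\[
w(p)\ge\Gamma(W_\alpha)/\alpha+\delta\ge\Gamma(W_\alpha/\alpha+\delta)\ge\Gamma(W)=r+G(r,W).
\]
Lemma~\ref{topup} now gives the first claim. Maximizing over $r$ and using (\ref{envelope}) with $\omega=1$ gives $\Pi\ge\Phi_1(W)=t_1(W)$, which rearranges to $W\le\log(1+\Pi e^{1+\Pi})$. Finally, $\Phi_1(W)\ge W/e$ because $\Phi_1(0)=0$ and $\Phi_1'\ge1/e$.
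\end{proof}

\section{Needle in a haystack example}

Both worst cases arise when the agent must find the one right decision among very many.

\begin{prop}\label{sharp}
The following hold for problems without a capacity constraint.
\begin{itemize}
\item[(a)] For all $\kappa,z>0$ there is a sequence of problems, with posterior separable costs of curvature at most $\kappa$, along which $\Pi\to z$ and $W\to z+g_\kappa(z)$.
\item[(b)] Let $v>0$ and let $r_0$ maximize $G(\cdot,v)$. There is a sequence of problems with $c=I$ along which $W\to v$ and $\Pi\to G(r_0,v)$. Along it, for each $r\in[r_0,v]$, feasible profiles that give the agent at least $r$ give the principal at most $G(r,v)+o(1)$.
\end{itemize}
\end{prop}

Part (a) concerns $\Pi$, the profit from arbitrary contracts. So no class of contracts has a better guarantee over these costs than debt and equity. Letting $v\to0$ in (b) shows that the constant $1/e$ cannot be improved.

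\begin{proof}
By scaling we may take $\kappa=1$. Let $\chi$ be continuous and convex on $[0,1]$, continuously differentiable on $[0,1)$, and zero near $0$. Let $\ell$ be a constant, and suppose that
\[
\tau(\rho)=\ell-\log\frac\rho{1-\rho}+\chi'(\rho)
\]
is decreasing. We read $\tau(1)$ as a limit. We will build a problem in which the principal does essentially no better than a monopolist with inverse demand $\tau$.

\step{Step 1: the problem}

For large $N$ let $D=\Theta=\{1,\dots,N\}$ with a uniform prior. Output is $M=\tau(1/N)=\ell+\log(N-1)$ if $d=\theta$, and zero otherwise. For a belief $\nu$ with largest coordinate $\rho(\nu)$, put $H_0(\nu)=\KL(\nu\|\pi)-\chi(\rho(\nu))$. If the largest coordinate is at $\theta_0$, then $H_0(\nu)=C(\rho(\nu))+R(\nu)$, where
\[
C(\rho)=\int_{1/N}^\rho(M-\tau)\ge0,\qquad
R(\nu)=\sum_{\theta\ne\theta_0}\nu(\theta)\log\frac{(N-1)\nu(\theta)}{1-\rho(\nu)}\ge0 .
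\]
Along the segment from $\pi$ to $\nu$ the function $R$ is convex, nonnegative and initially zero, so it is nondecreasing.

Let $H$ be the convex envelope of $H_0$. It is continuous, being the envelope of a continuous function on a simplex. It is also nonnegative, and $H(\pi)=0$. Take $c(p)=\sum_dp(d)H(p(\cdot|d))$.

To check curvature, suppose a finite signal structure $\sigma$ splits $\nu$ into posteriors $\nu_j$ with probabilities $\lambda_j$ and conveys mutual information $I(\nu,\sigma)$. Then
\[
\KL(\nu\|\pi)-H(\nu)=\sup_\sigma\Bigl\{\sum_j\lambda_j\chi(\rho(\nu_j))-I(\nu,\sigma)\Bigr\}.
\]
For fixed $\sigma$ the vector $\lambda_j\nu_j$ is linear in $\nu$, and $\chi\circ\rho$ is convex, so the sum is convex in $\nu$. Mutual information is concave in $\nu$. Hence $\KL(\cdot\|\pi)-H$ is convex and $c$ has curvature at most $1$.

\step{Step 2: a bound for every contract}

Let $(b,p)$ be feasible. Split each posterior of $p$ so as to attain the convex envelope. This gives beliefs $\nu_j$ with probabilities $\lambda_j$ such that $c(p)=\sum_j\lambda_jH_0(\nu_j)$. With $\rho_j=\rho(\nu_j)$ we have
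\[
E_p[y]\le M\sum_j\lambda_j\rho_j,\qquad c(p)\ge\sum_j\lambda_jC(\rho_j).
\]
For $s\in(0,1)$ the agent could choose $p_s(d|\theta)=sp(d|\theta)+(1-s)p(d)$. This pays at least $sE_p[b]$ and costs at most $\sum_j\lambda_jH_0(s\nu_j+(1-s)\pi)$. Optimality of $p$ and monotonicity of $R$ give
\[
(1-s)E_p[b]\ge\sum_j\lambda_j\bigl(C(\rho_j)-C(s\rho_j+(1-s)/N)\bigr).
\]
Dividing by $1-s$ and letting $s\to1$ gives $E_p[b]\ge\sum_j\lambda_j(\rho_j-1/N)(M-\tau(\rho_j))$. So for $\omega\in[0,1]$,
\begin{align}
\omega E_p[y-b]+(1-\omega)w(p)
&\le\frac MN+\sup_{\rho\ge1/N}\Bigl\{\omega\Bigl(\rho-\frac1N\Bigr)\tau(\rho)+(1-\omega)\int_{1/N}^\rho\tau\Bigr\}\notag\\
&\le\frac MN+\sup_{\rho}\Bigl\{\omega\rho\tau(\rho)+(1-\omega)\int_0^\rho\tau\Bigr\}.\label{monopoly}
\end{align}
The second inequality holds because the first supremum may be restricted to $\tau(\rho)\ge0$. Note that $M/N\to0$. The symmetric experiment that is right with probability $\rho\ge1/N$ has welfare at least $\int_{1/N}^\rho\tau$. Together with (\ref{monopoly}) for $\omega=0$ and $b=y$, this gives $W\to\int_0^1\tau^+$.

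\step{Step 3: two demand curves}

For (a), put $\rho_0=z/(1+z)$ and $\ell=1+z+\log z$. Let $\chi=0$ on $[0,\rho_0]$, and define $\chi$ beyond $\rho_0$ by requiring $\tau(\rho)=z/\rho$. Then $\chi'(\rho_0)=0$, and $\chi''=1/(\rho(1-\rho))-z/\rho^2\ge0$ on $(\rho_0,1)$, so $\chi$ is admissible. On $(0,\rho_0]$ the function $\rho\tau(\rho)$ is concave and is stationary at $\rho_0$, so $\rho\tau(\rho)\le z$ everywhere. By (\ref{monopoly}) with $\omega=1$, $\limsup\Pi\le z$. Also
\[
\int_0^1\tau=z-\log(1-\rho_0)-z\log\rho_0=z+g_1(z).
\]
Since $z+g_1(z)$ is continuous and strictly increasing in $z$, Proposition~\ref{main} gives $\liminf\Pi\ge z$.

For (b), put $\chi=0$ and $\ell=\log(e^v-1)$, so that $c=I$. With $\rho=1-e^{-u}$ we have $\rho\tau(\rho)=G(u,v)$ and $\int_0^\rho\tau=G(u,v)+u$. Hence $W\to v$, and (\ref{monopoly}) says that profit plus $1-\omega$ times the agent's utility is at most $\Phi_\omega(v)+o(1)$. As $\omega$ goes from $0$ to $1$, the maximizer in (\ref{envelope}) goes continuously from $v$ to $r_0$. Choosing $\omega$ to make it equal $r$ gives the claimed bound. The case $\omega=1$ and Proposition~\ref{shannon} give $\Pi\to G(r_0,v)$.
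\end{proof}

\section{Many independent decisions}\label{many}

In this section $c=I$ and $k=\infty$. Fix a problem whose first-best experiment $p^*$ is unique and has $I(p^*)>0$. By Theorem~\ref{logit},
\[
p^*(d|\theta)=q^*(d)e^{y(d,\theta)-J(\theta)},\qquad J(\theta)=\log\sum_dq^*(d)e^{y(d,\theta)},\qquad W=E_\pi[J].
\]
We call $J(\theta)\ge0$ the first-best surplus in state $\theta$. Define
\[
L=\sum_{d,\theta}q^*(d)\pi(\theta)\log\frac{q^*(d)}{p^*(d|\theta)}=W-E_{q^*\otimes\pi}[y]>0,\qquad V=\operatorname{Var}_\pi(J).
\]

The \emph{$n$-fold problem} has decisions $D^n$, states $\Theta^n$, prior $\pi^n$, and output $Y=\sum_iy(d_i,\theta_i)$. The agent may choose any experiment $P$ on these sets, at cost $I(P)$. Put $S=\sum_iJ(\theta_i)$. Multiplying the optimality conditions for $p^*$ gives, for every $q\in\Delta(D^n)$,
\begin{equation}\label{Z}
E[Z_q]\le1,\qquad\text{where }Z_q(\theta)=\sum_dq(d)e^{Y(d,\theta)-S(\theta)} .
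\end{equation}
Here and below, a plain $E$ is expectation under $\pi^n$. By Theorem~\ref{logit}, independent repetition of $p^*$ is first-best, with surplus $nW=E[S]$.

In a feasible profile $(b,P)$ we have $P(d|\theta)=q(d)e^{b(d,\theta)-U(\theta)}$ with $U\ge0$, and the agent's utility is $E[U]$. The profile's \emph{loss} is $\Loss=nW-E_P[Y-b]$, and $\Loss\ge E[U]$. Let $\hat p$ be the empirical distribution of the $n$ pairs $(d_i,\theta_i)$. We identify $p^*$ with its joint distribution on $D\times\Theta$ and use the Euclidean norm.

\begin{lma}\label{types}
For each $\eta>0$ there is a constant $C_\eta$ such that, for $n\ge2$, every feasible profile satisfies $P(\|\hat p-p^*\|\ge\eta)\le C_\eta(\Loss+\log n)/n$.
\end{lma}

\begin{proof}
For a distribution $\nu$ on $D\times\Theta$ with state marginal $\nu_\Theta$, put
\[
\delta(\nu)=\sum_{d,\theta}\nu(d,\theta)\log\frac{\nu(\theta|d)}{\pi(\theta)e^{y(d,\theta)-J(\theta)}} .
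\]
This function is continuous. It is nonnegative because the denominators sum over $\theta$ to at most $1$. If $\nu_\Theta=\pi$ it equals $W-w(\nu)$. So $\delta(\nu)+\|\nu_\Theta-\pi\|^2$ vanishes only at $p^*$ and is bounded away from zero on $\|\nu-p^*\|\ge\eta$.

Let $B=|D||\Theta|\log(n+1)$. By Theorem~\ref{counting}, the entropy of the state vector given the decision vector is at most $B-nE_P[\sum\hat p(d,\theta)\log\hat p(\theta|d)]$. Since $I(P)$ is $-E[\log\pi^n]$ less this entropy,
\[
nE_P[\delta(\hat p)]\le E_P[S-Y]+I(P)+B\le\Loss+B .
\]
Also $E\|\hat p_\Theta-\pi\|^2\le1/n$. Markov's inequality completes the proof.
\end{proof}

\paragraph{Contracts with an index}

Indexed debt is optimal up to an error that vanishes in total, and not merely per decision. Its payments are also essentially the only ones that achieve this.

\begin{prop}\label{indexed}
Under the assumptions of this section, let $r=\log(nL)$.
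\begin{itemize}
\item[(a)] The agency cost of the $n$-fold problem is $1+r+o(1)$.
\item[(b)] The contract $(Y-F)^+$ with $F=(S-r)^+$ has loss $1+r+o(1)$, whichever optimal experiment the agent chooses.
\item[(c)] Along any sequence of feasible profiles with loss $1+r+o(1)$, the difference $b-(Y-S+r)$ tends to zero in $P$-probability.
\end{itemize}
\end{prop}

\begin{proof}
Write $\epsilon=E[e^{-U}]$ and $\varphi(z)=z+e^{-z}-1\ge0$. Let $E_0$ denote expectation under $q\otimes\pi^n$.

\step{Step 1: the loss from an uninformed decision}

We claim that along any sequence of feasible profiles with $\Loss=O(\log n)$,
\begin{equation}\label{floor}
E_0[e^{-U}(S-Y)]\ \text{ and }\ E_0[e^{-U}(S-Y)^+]\ \text{ are both }\ \epsilon n(L+o(1))+o(1).
\end{equation}
Let $l(d)=\frac1n\sum_i(W-E_\pi[y(d_i,\cdot)])\ge0$. Lemma~\ref{types} gives $E_0[l]\to L$. For each $d$, Hoeffding's inequality bounds the $\pi^n$-probability of $|S-Y-nl(d)|>n^{2/3}$ by $2e^{-an^{1/3}}$, with $a>0$ independent of $d$ and $n$. Since $e^{-U}\le1$ and $S-Y=O(n)$,
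\[
E_0\bigl[e^{-U}|S-Y-nl|\bigr]\le\epsilon n^{2/3}+o(1).
\]
Under $E_0$ the variables $U$ and $l$ are independent, and (\ref{floor}) follows.

\step{Step 2: indexed debt}

Take the contract in (b), with $n$ large enough that $r>0$, and any optimal $P$. Put $T=r-U\le r$. Since $F\ge S-r$ we have $e^U\le1+e^rZ_q$, so $E[e^{-T}]\le1+e^{-r}$ by (\ref{Z}). The agent could choose the first-best experiment, so $E[U]\ge E[S-F]=E[\min\{S,r\}]$. The event $S<r$ has probability exponentially small in $n$, so $E[T]\le e^{-r}$ for large $n$. Thus $E[\varphi(T)]\le2e^{-r}$. For $\eta>0$, splitting the range of $T$ at $\eta$ and $r/2$ gives
\[
\epsilon nL=E[e^T]\le e^\eta+2e^{-r}\Bigl(\frac{e^{r/2}}{\varphi(\eta)}+\frac{e^r}{\varphi(r/2)}\Bigr)=e^\eta+o(1).
\]
Hence $\epsilon nL\le1+o(1)$. Where $Y\le F$ we have $P(d|\theta)=q(d)e^{-U(\theta)}$. Also $F\le S$. So
\[
\Loss=E[S-F]+E_P[(F-Y)^+]\le r+E_0[e^{-U}(S-Y)^+].
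\]
The last term is $O(\epsilon n)=O(1)$. So (\ref{floor}) applies and gives $\Loss\le1+r+o(1)$.

\step{Step 3: all contracts}

Take any sequence of feasible profiles with $\Loss=O(\log n)$, and put $\Lambda=S-Y+b-U$. Then $\Loss=E[U]+E_P[\Lambda]$, and $E_P[e^{-\Lambda}]=E[Z_q]\le1$. Since $b\ge0$, we have $P(d|\theta)\ge q(d)e^{-U(\theta)}$ and $\varphi(\Lambda)-1\ge S-Y-U-2$. Therefore
\begin{align*}
E_P[\Lambda]\ge E_P[\varphi(\Lambda)]&=E_P[\min\{\varphi(\Lambda),1\}]+E_P[(\varphi(\Lambda)-1)^+]\\
&\ge E_P[\min\{\varphi(\Lambda),1\}]+E_0[e^{-U}(S-Y-U-2)].
\end{align*}
Because $e^{-U}$ decreases with $U$, $E[Ue^{-U}]\le\epsilon E[U]=O(\epsilon\log n)$. By (\ref{floor}), the last term of the display is then $\epsilon nL_n+o(1)$ for some $L_n\to L$. Next, $E[U]=-\log\epsilon+E[\varphi(U+\log\epsilon)]$. Adding and rearranging gives
\[
\Loss\ge1+r-o(1)+E_P[\min\{\varphi(\Lambda),1\}]+E[\varphi(U+\log\epsilon)]+\varphi(-\log(\epsilon nL_n)).
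\]
The last three terms are nonnegative, which with Step 2 proves (a) and (b). If $\Loss=1+r+o(1)$, all three tend to zero. Then $\Lambda\to0$ and $U-r\to0$ in probability, which proves (c).
\end{proof}

\paragraph{Contracts without an index}

Call a contract \emph{unindexed} if $b(d,\theta)=f(d,Y(d,\theta))$, where $f(d,Y)$ and $Y-f(d,Y)$ are both nondecreasing in $Y$. This is the usual monotonicity requirement of security design \citep[cf.][]{Innes}. The dependence on the decision vector is unrestricted and need not be symmetric. Some condition on the dependence on $Y$ is needed: if the numbers $y(d,\theta)$ are rationally independent, then $Y$ reveals $S$.

\begin{prop}\label{unindexed}
Under the assumptions of this section, suppose $V>0$. The infimum of the loss over feasible profiles with unindexed contracts is $(1+o(1))\sqrt{Vn\log n}$. Debt with a constant face value achieves a loss of this form.
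\end{prop}

The idea of the lower bound is that an unindexed contract can induce nearly efficient decisions only if the agent's rent $U$ rises, on average, one for one with his luck $S$. This must remain true out to almost $\sqrt{\log n}$ standard deviations of bad luck, and even there the rent is nonnegative.

\begin{proof}
Put $h_n=\sqrt{\log n/(Vn)}$, so that $Vnh_n=\sqrt{Vn\log n}$.

\step{Step 1: plain debt}

Let $\phi(K)=\max_P\{E_P[\max\{Y,K\}]-I(P)\}-nW\ge0$. By Theorem~\ref{logit}, Jensen's inequality and (\ref{Z}), for some $q$,
\[
\phi(K)\le E[\log(e^{K-S}+Z_q)]\le E[(K-S)^+]+\log2 .
\]
For $K_1=nW-Vnh_n$,
\[
E[(K_1-S)^+]\le h_n^{-1}E[e^{h_n(K_1-S)}]=h_n^{-1}\exp\bigl(-Vnh_n^2/2+O(nh_n^3)\bigr)\to0 .
\]
Let $K=K_1-\sqrt n$, which is positive for large $n$, and let $P$ be optimal against $(Y-K)^+$. Then $P$ attains $\phi(K)$, so $\sqrt n\,P(Y\le K)\le\phi(K_1)-\phi(K)=O(1)$. Profit is at least $K\,P(Y>K)=K-O(\sqrt n)$. So the loss is at most $\sqrt{Vn\log n}+O(\sqrt n)$.

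\step{Step 2: decisions remain efficient after bad luck}

Now take any sequence of feasible profiles with unindexed contracts and $\Loss=O(\sqrt{n\log n})$. Let $\pi_h\in\Delta(\Theta)$ be proportional to $\pi e^{hJ}$. Let $P_h$ be the joint law obtained by drawing the state from $\pi_h^n$ and the decision from the same experiment $P$. Put $u_n(h)=E_{\pi_h^n}[U]\ge0$.

Fix $\xi\in[0,1)$ and let $h=-\xi h_n$. Under $\pi_h^n$, the log-likelihood ratio $\log(\pi_h^n/\pi^n)$ has mean $(\xi^2/2+o(1))\log n$ and variance $O(\log n)$. Choose $\zeta\in(\xi^2/2,1/2)$. By Chebyshev's inequality the ratio is at most $n^\zeta$ with probability tending to one. So, by Lemma~\ref{types}, for each $\eta>0$,
\begin{equation}\label{tilt}
P_h(\|\hat p-p^*\|\ge\eta)\le n^\zeta\,O\bigl(\sqrt{(\log n)/n}\bigr)+o(1)\to0 .
\end{equation}

\step{Step 3: rent rises with luck}

We show that $\liminf u_n'(-\xi h_n)/n\ge V$. For any two state vectors, the formula for $P$ and the monotonicity of the contract give
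\begin{align}
U(\theta')-U(\theta)&=\KL\bigl(P(\cdot|\theta)\|P(\cdot|\theta')\bigr)+\sum_dP(d|\theta)\bigl(b(d,\theta')-b(d,\theta)\bigr)\notag\\
&\ge\KL\bigl(P(\cdot|\theta)\|P(\cdot|\theta')\bigr)+\sum_dP(d|\theta)\min\{0,Y(d,\theta')-Y(d,\theta)\}.\label{increment}
\end{align}

Fix $m$. Draw an ordered block of $m$ distinct coordinates uniformly at random. Set the states in the block to $\sigma\in\Theta^m$, and draw the other states independently from $\pi_h$. Let $\bar U_n(\sigma)$ be the resulting mean of $U$, and let $\bar P_n(\cdot|\sigma)$ be the law of the decisions $\bar d\in D^m$ in the block. Write
\[
\Delta Y=\sum_{j=1}^m\bigl(y(\bar d_j,\sigma_j')-y(\bar d_j,\sigma_j)\bigr),\qquad
\Delta S=\sum_{j=1}^m\bigl(J(\sigma_j')-J(\sigma_j)\bigr).
\]
Apply (\ref{increment}) to vectors that equal $\sigma$ and $\sigma'$ on the block and agree elsewhere, and average. The data processing inequality gives
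\[
\bar U_n(\sigma')-\bar U_n(\sigma)\ge\KL\bigl(\bar P_n(\cdot|\sigma)\|\bar P_n(\cdot|\sigma')\bigr)+\sum_{\bar d}\bar P_n(\bar d|\sigma)\min\{0,\Delta Y\}.
\]
Now $\pi_h^m(\sigma)\bar P_n(\bar d|\sigma)$ is the law of $m$ draws without replacement from the $n$ pairs $(d_i,\theta_i)$ under $P_h$. By (\ref{tilt}), $\bar P_n$ converges to the $m$-fold product $p^*_m$ of $p^*$. Moreover
\[
\KL\bigl(p_m^*(\cdot|\sigma)\|p_m^*(\cdot|\sigma')\bigr)=\Delta S-\sum_{\bar d}p_m^*(\bar d|\sigma)\Delta Y .
\]
Relative entropy is lower semicontinuous, so
\begin{equation}\label{block}
\liminf_n\bigl(\bar U_n(\sigma')-\bar U_n(\sigma)\bigr)\ge\Delta S-\sum_{\bar d}p_m^*(\bar d|\sigma)(\Delta Y)^+ .
\end{equation}

We have $u_n'(h)=\sum_i\Cov_{\pi_h^n}(U,J(\theta_i))$, and each coordinate lies in the block with probability $m/n$. Hence
\begin{align*}
\frac mn\,u_n'(h)&=\Cov_{\pi_h^m}\Bigl(\bar U_n(\sigma),\sum_jJ(\sigma_j)\Bigr)\\
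&=\sum_{\sigma,\sigma'}\pi_h^m(\sigma)\pi_h^m(\sigma')\bigl(\bar U_n(\sigma')-\bar U_n(\sigma)\bigr)(\Delta S)^+ .
\end{align*}
By (\ref{block}), the limit inferior of this is at least the mean of $\Delta S(\Delta S)^+-(\Delta Y)^+(\Delta S)^+$, where $\sigma$ and $\sigma'$ are drawn independently from $\pi^m$ and $\bar d$ is drawn from $p_m^*(\cdot|\sigma)$. The first term has mean $mV$. The variable $\Delta Y$ is a sum of $m$ independent bounded terms, each with mean
\[
E_{q^*\otimes\pi}[y]-E_{p^*}[y]=-L-I(p^*)<0 .
\]
So the second term is $O(m^2)$ and is nonzero with probability exponentially small in $m$. Dividing by $m$ and letting $m\to\infty$ proves the claim.

\step{Step 4: integration}

Changing one coordinate of the state changes $b$, and hence $U$, by at most $\max y$. So $u_n'(h)/n$ is bounded uniformly in $n$ and $h$. By Fatou's lemma,
\[
\Loss\ge u_n(0)\ge u_n(0)-u_n(-h_n)=nh_n\int_0^1\frac{u_n'(-\xi h_n)}n\,d\xi\ge(1-o(1))Vnh_n .\qedhere
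\]
\end{proof}

\section{Discussion}

The bounds compare profit with total surplus, which includes the output of an uninformed decision. They do not say that the principal always buys information. As in \citet{CR}, she knows the cost function, and in Propositions~\ref{main} and~\ref{shannon} she selects among the agent's optimal experiments. Costs with unbounded curvature, such as the log-likelihood ratio cost of \citet{PST}, are not covered. Some restriction is unavoidable: letting $\kappa\to\infty$ at a fixed surplus in Proposition~\ref{sharp}(a) drives profit to zero.

The proof of Proposition~\ref{main} does not use the interpretation of $p$ as information. With a single state it applies to moral hazard in which the agent chooses any distribution over finitely many outputs, as in \citet{Hebert} and \citet{GRS}.

\subsection{Debt and equity}

\citet{CR} obtain a capital structure from their formula when the cost is mutual information. Proposition~\ref{main} shows that the approximate version needs only bounded curvature. However complicated their optimal distortion is, it adds at most $\kappa+\kappa\log(1+W/\kappa)$ to the profit from debt and equity.

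The two instruments are the shadow prices of the program (\ref{planner}). The face value holds the probability of default at $\epsilon$ in every state, up to atoms in the distribution of output. The agent's share is $1/(1+\mu)$, where $\mu$ is the shadow price of capacity. The program's value is concave in $k$, so at a given $\epsilon$ this share weakly rises with capacity.

\subsection{Restrictions on decisions}

The robust contracts of \citet{Carroll} combine a state-dependent transfer with a restriction on decisions. Section~\ref{many} separates the value of these two devices when the cost is known to be mutual information. With an index, restrictions and decision-dependent transfers are together worth $o(1)$. Without one, an unindexed contract may still pay nothing for any set of portfolios and use a different security for each of the rest. By Proposition~\ref{unindexed}, none of this improves on plain debt to leading order.

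\subsection{Other related literature}

The curvature condition is known in optimization as relative smoothness, and Lemma~\ref{rent} applies the descent inequality of \citet{BBT}. For scoring rules the corresponding condition is mixability \citep{ERW}. The demand curve in Proposition~\ref{sharp}(a) has an equal-revenue segment, a device that \citet{DRT} use for contracts. The factor $1/e$ is familiar from monopoly pricing with a monotone hazard rate \citep{DRY}. The work in Proposition~\ref{shannon} is to obtain it when the states are linked through an endogenous distribution of decisions.

Lautum information was introduced by \citet{PV}. The variance $V$ is the rate-dispersion of lossy compression \citep{KV}. The margin of $\sqrt{\log n}$ standard deviations in Proposition~\ref{unindexed} resembles the one that \citet{FII} find for a seller who knows a buyer's values precisely.

\section{Conclusion}

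When the cost of information is convex with bounded curvature, hidden information acquisition and limited liability cost the principal at most a logarithm of the surplus, and indexed debt with equity attains the best possible guarantee. Under mutual information the worst Pareto frontier has a closed form. With many independent decisions, under the assumptions of Section~\ref{many}, optimal pay converges to output less a state index. If first-best surplus varies across states, removing the index from monotone contracts raises the loss from order $\log n$ to order $\sqrt{n\log n}$.

\appendix

\section{Results used in the propositions}

\begin{thm}\label{lagrange}
\textup{\citep[Section 8.3]{Luenberger}.} Let $f$ be concave and $g_1,\dots,g_m$ convex real functions on a convex set $A\subseteq\mathbb R^n$, and suppose some point of $A$ has $g_i<0$ for all $i$. If $z$ maximizes $f$ on $A$ subject to $g_i\le0$ for all $i$, then there are $\lambda_i\ge0$ with $\lambda_ig_i(z)=0$ such that $z$ maximizes $f-\sum_i\lambda_ig_i$ on $A$.
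\end{thm}

\begin{thm}\label{logit}
\textup{\citep{MM,CDL}.} Given $b:D\times\Theta\to\mathbb R$ and $q\in\Delta(D)$, let $U(\theta)=\log\sum_dq(d)e^{b(d,\theta)}$. The distribution $q$ maximizes $E_\pi[U]$ if and only if
\[
\sum_\theta\pi(\theta)e^{b(d,\theta)-U(\theta)}\le1\quad\text{for all }d,
\]
and equality then holds whenever $q(d)>0$. An experiment maximizes $E_p[b]-I(p)$ if and only if $p(d|\theta)=q(d)e^{b(d,\theta)-U(\theta)}$ for such a $q$. The maximum is $E_\pi[U]$.
\end{thm}

\begin{thm}\label{counting}
\textup{\citep[Chapter 2]{CK}.} Sequences of $n$ pairs in $D\times\Theta$ have at most $(n+1)^{|D||\Theta|}$ distinct empirical distributions. Given $d\in D^n$, the number of $\theta\in\Theta^n$ for which the pairs have empirical distribution $\nu$ is at most $\exp\bigl(-n\sum\nu(d',\theta')\log\nu(\theta'|d')\bigr)$.
\end{thm}

\end{document}
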